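\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,mathtools,amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\numberwithin{prop}{subsection}

\title{Phase retrieval by fixed binary questions:\\ Signs of Pauli expectations give the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
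A Pauli observable splits a real or complex Hilbert space of dimension $d=2^N$ into two subspaces of equal dimension. The sign of its expectation in a unit vector tells which of the two is closer to that vector. We study recovery from $m$ such signs when the observables are fixed, with no random selection and no dithering. Our only hypothesis is a spectral gap $\gamma$, which excludes approximate symmetries of the list of observables. We give a polynomial-time algorithm that recovers every unit vector outside a set of measure $d^{-10}$ with error at most $(C\gamma^{-1}\log d)^C\,d/m$. No list of $m$ binary questions of this type admits a typical error below a constant multiple of $d/m$. As an application, the signs of the correlations of at most $k$ out of $N$ qubits determine a typical pure state with exponentially small error once $k/N$ stays above $0.189\ldots$, and we find the exact exponent of the error.
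\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the recovery of a unit vector $x$, up to a unimodular factor, from the answers to a fixed list of binary questions. Each question names a subspace of half the dimension $d$ and asks whether $x$ is closer to it or to its orthogonal complement. The model is due to Domel-White and Bodmann \cite{DB}. They choose $m$ subspaces independently and uniformly, average the projections onto the closer ones, and take a principal eigenvector. For a fixed input, the error is $O(\sqrt{d\log d/m})$ with high probability. They use random subspaces because they see no natural construction of good deterministic ones.

The order $\sqrt{d/m}$ is usual for methods that average the answers \cite{PV}. Reconstructions that are consistent with the answers can do better, down to a barrier of order $d/m$ \cite{GVT,JLBB}. Efficient algorithms reach this barrier up to logarithms in one-bit compressed sensing \cite{MM} and, by work of Chen and Yuan, in one-bit phase retrieval \cite{CY}. Both results use independent Gaussian measurement vectors. Independence matters in these proofs because the final error is governed by the few questions that are nearly tied, and their directions have to be well distributed.

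In quantum state tomography, which is one of the motivations of \cite{DB}, the most accessible half-dimensional subspaces are the eigenspaces of Pauli observables. Randomly selected Pauli observables permit recovery from real-valued expectations \cite{GLFBE,Liu}. Their signs cannot determine every state. For instance, all product states whose Bloch vectors lie in the open positive octant have the same signs. We therefore fix the questions and ask for recovery of all but a small set of inputs, as Tropp did for sparse approximation \cite{Tropp08}.

Our main goal is to show that the optimal rate needs no randomness in the questions. It holds for every list of Pauli observables with a spectral gap $\gamma$, defined in Section~\ref{sub:gap}. We write $X$ for the rank-one projection onto the span of $x$ and prove two estimates, each valid outside a set of inputs of measure $d^{-10}$.

\emph{Eigenspace Bound.} The estimator $\hat X_0$ of \cite{DB} satisfies
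\[
 \|\hat X_0-X\|\le (C\gamma^{-1}\log d)^C\sqrt{d/m}.
\]
Theorem~\ref{thm:pep} proves this in a stronger norm, which is needed for the next result.

\emph{Optimal Bound.} A refinement of $\hat X_0$ by $O(\log d)$ convex programs gives $\hat X$ with
\[
 \|\hat X-X\|\le (C\gamma^{-1}\log d)^C\,\frac dm .
\]
See Theorem~\ref{thm:main}. Proposition~\ref{prop:lower} shows that the order $d/m$ cannot be improved by any choice of subspaces or decoder. To our knowledge, this rate was not known for any deterministic family in one-bit phase retrieval, or for randomly selected Pauli observables. We do not optimize the exponent $C$.

The hypothesis holds for the observables acting on at most $k$ of $N$ qubits. Linden and Wootters \cite{LW} showed by counting parameters that their exact expectations cannot determine a generic pure state when $k/N$ stays below $0.189\ldots$. Jones and Linden \cite{JL} proved that $k=\lceil N/2\rceil+1$ suffices for exact determination. Corollary~\ref{cor:local} shows that the signs alone give exponentially accurate recovery of most states all the way down to the counting threshold.

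The proofs adapt several known ideas. We bound tensor contractions by norms of flattenings, in the spirit of \cite{MS,BLNV}. We treat the discontinuous sign function with an Edgeworth expansion of growing order, and we control an eigenvector in a norm stronger than the Euclidean one, as in entrywise perturbation theory \cite{AFWZ}. The nearly tied questions are handled by combining Stein's equation \cite{Stein} with the rotation argument of Maurey and Pisier \cite{Pisier}.

The remainder of Section~\ref{sec:intro} defines the questions, the gap and the algorithm. Section~\ref{sec:pep} proves the eigenspace bound. Section~\ref{sec:opt} proves the optimal bound, its converse and the application to local observables.

\textbf{Notation:} The field $\F$ is $\R$ or $\C$. We identify $\F^d$ with $\R^n$, where $n=d$ or $n=2d$, and $\ip{\cdot}{\cdot}$ is always the real inner product. We write $|y|$ for the Euclidean norm, $\norm{M}$ for the operator norm and $\norm{M}_F$ for the Frobenius norm. The positive and negative parts of a number $a$ are $a_+,a_-\ge0$. The letters $c,C$ denote positive absolute constants whose values may change.

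\subsection{Binary Questions from Pauli Observables}

Let $d=2^N$. A \emph{Pauli string} is an $N$-fold tensor product of the matrices $I,\sigma_x,\sigma_y,\sigma_z$. When $\F=\R$, we admit as observables only the strings with real entries. Fix distinct Pauli strings $A_1,\dots,A_m$ other than the identity. Each $P_j=(I+A_j)/2$ is a projection of rank $d/2$, and the answer to the $j$-th question is
\[
 s_j=\sign\ip{x}{A_jx}.
\]

Let $\cl G$ be the set of the $n^2$ real $n\times n$ matrices that are tensor products of $I,\sigma_x,\sigma_z,\sigma_x\sigma_z$. These matrices are orthogonal, satisfy $K^T=\pm K$, and form an orthogonal basis of $\R^{n\times n}$. Up to signs they form an elementary abelian $2$-group. Any two commute or anticommute, and distinct elements have distinct patterns of commutation with $\cl G$. As operators on $\R^n$, the $A_j$ are symmetric elements of $\pm\cl G$. The \emph{scalar} elements of $\cl G$ are $I$ and, when $\F=\C$, multiplication by $i$.

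We represent a uniformly distributed input as $x=g/|g|$, where $g\sim N(0,I/n)$. The \emph{margins}
\[
 a_j=\sqrt\nu\,\ip{g}{A_jg},\qquad \nu=n/2,
\]
have mean zero and variance one. Almost surely none of them vanishes.

\subsection{Symmetries and the Spectral Gap}\label{sub:gap}

For $K\in\cl G$, define $\chi_j(K)\in\{\pm1\}$ by $KA_jK^T=\chi_j(K)A_j$.

\begin{definition}
The \emph{spectrum} and the \emph{gap} of the list $A_1,\dots,A_m$ are
\[
 \lambda_K=\frac1m\sum_{j=1}^m\chi_j(K),\qquad
 \gamma=1-\max\{|\lambda_K|:K\in\cl G\text{ is not scalar}\}.
\]
\end{definition}

Replacing $x$ by $Kx$ reverses exactly a fraction $(1-\lambda_K)/2$ of the answers. If $\lambda_K=1$ for a nonscalar $K$, then recovery is impossible. Over $\C$, the elements of $\cl G$ are, up to scalars, the maps $x\mapsto Ux$ and $x\mapsto U\bar x$ with $U$ a Pauli string. Thus $1-\gamma$ is the bias of the list in the sense of \cite{AS}, extended to antiunitary symmetries.

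The $\chi_j$ are distinct characters, so
\begin{equation}\label{eq:planch}
 \sum_{K\in\cl G}\Big(\sum_jc_j\chi_j(K)\Big)^2=n^2\sum_jc_j^2 .
\end{equation}
We assume $\gamma>0$ and put
\[
 \eps=\sqrt{n/m},\qquad L=\gamma^{-1}\log n .
\]
Then $\sum_K\lambda_K^2=n\eps^2$. Since $m<n^2$, we also have $\eps\ge n^{-1/2}$. Our error bounds are trivial unless $n$ is large and
\begin{equation}\label{eq:standing}
 \eps\le L^{-C_0},
\end{equation}
where $C_0$ is a large absolute constant that is chosen last. We assume both in the proofs.

For a nonnegative random variable $\xi$, we write $\xi\prec b$ if there is an absolute constant $C$ such that $\norm{\xi}_{L^p}\le L^Cb$ for $p=\alpha\log n$, for every fixed $\alpha\ge1$ and all $n\ge n_0(\alpha)$. Such bounds can be added and multiplied. They imply $\xi\le L^{C+1}b$ \emph{with high probability}, by which we mean outside an event of probability $O(n^{-20})$. For example, if $g'$ is an independent copy of $g$, the standard moment bounds for Gaussian quadratic forms give
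\begin{equation}\label{eq:basic}
 \big||g|^2-1\big|+\max_{K\ne I}|\ip{g}{Kg}|+\max_K|\ip{g'}{Kg}|\prec n^{-1/2}.
\end{equation}

\subsection{Recovery by Convex Programming}\label{sub:alg}

The first stage is the Principal Eigenspace Program of \cite{DB}. It takes a unit principal eigenvector $z_0$ of $\frac1m\sum_j(I+s_jA_j)/2$, or equivalently of
\[
 H=\frac{\sqrt{\pi n}}m\sum_{j=1}^m s_jA_j .
\]
We let $\hat X_0$ be the projection onto $\F z_0$.

The second stage searches near $z_0$ for a vector that is almost consistent with the answers. Nearness is measured by the norm
\[
 \norm{y}_*=\max_{|u|=1}\Big(\frac nm\sum_j\ip{u}{A_jy}^2\Big)^{1/2}.
\]
The quadratic form in $u$ has trace $n|y|^2$, so $|y|\le\norm y_*\le\sqrt n\,|y|$. Let $\rho=L^{C_*}\eps$, with $C_*$ from Theorem~\ref{thm:pep}, and let
\[
 \cl K=\{z:\ z-z_0\perp\F z_0,\ \norm{z-z_0}_*\le\rho\}.
\]
Given $z_k$, let $z_{k+1}$ be any solution of
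\begin{equation}\label{eq:LCP}\tag{LCP}
 \underset{z\in\cl K}{\text{minimize}}\quad
 \sum_{j=1}^m\Big(s_j\big(2\ip{z_k}{A_jz}-\ip{z_k}{A_jz_k}\big)\Big)_-^2 .
\end{equation}
This Linearized Consistency Program is a semidefinite program of size polynomial in $d$. The output $\hat X$ is the projection onto $\F z_k$ for $k=\log_2n$. Changing the phase of $z_0$ only changes the phases of the iterates.

\section{Error bound for the principal eigenspace}\label{sec:pep}

In this section we show that $\cl K$ contains a multiple of the input. There are three steps:
\begin{enumerate}
\item[(1)] The part of $H$ that is linear in the margins splits into a term governed by the large values of $\lambda$ and a small tensor.
\item[(2)] The nonlinear part of the signs obeys the moment bounds of independent noise, even when it is multiplied by polynomials in $g$.
\item[(3)] The perturbation series for the principal eigenvector can be bounded term by term in $\norm{\cdot}_*$.
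\end{enumerate}

\subsection{Splitting the empirical average}

Define the four-linear form
\[
 \omega(u,v;y,z)=\frac nm\sum_j\ip u{A_jv}\ip y{A_jz}.
\]
We identify bilinear forms with matrices. Then $H=W+R$, where
\begin{equation}\label{eq:WR}
 W=\omega(\cdot,\cdot\,;g,g),\qquad
 R=\frac{\sqrt{\pi n}}m\sum_j\Big(\sign a_j-\sqrt{2/\pi}\,a_j\Big)A_j .
\end{equation}
Let $\cl I=\{K\in\cl G:|\lambda_K|\ge\eps\}$. Since $\sum\lambda_K^2=n\eps^2$,
\begin{equation}\label{eq:l1}
 \sum_{K\in\cl I}|\lambda_K|\le n\eps .
\end{equation}
Define $\omega_0$ by
\begin{equation}\label{eq:split}
 \omega(u,v;y,z)=\omega_0(u,v;y,z)+\sum_{K\in\cl I}\lambda_K\big(\ip u{Ky}\ip v{Kz}+\ip u{Kz}\ip v{Ky}\big).
\end{equation}

A \emph{flattening} of a tensor is a matrix obtained by dividing its slots into two nonempty groups, one for the rows and one for the columns. A tensor is \emph{invariant} if it is unchanged when the same $K\in\cl G$ is applied in every slot. Both $\omega$ and $\omega_0$ are invariant.

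\begin{lem}\label{lem:flat}
Every flattening of $\omega$ has norm at most $n$. Every flattening of $\omega_0$ has norm at most $3n\eps$.
\end{lem}
\begin{proof}
For $\mu:\cl G\to\R$, put $\Theta^\mu(u,v;y,z)=\sum_K\mu_K\ip u{Ky}\ip v{Kz}$. By orthogonality of $\cl G$, its flattening $(uy|vz)$ has norm $n\max|\mu_K|$, and each flattening that isolates one slot has norm $(n\sum\mu_K^2)^{1/2}$. The flattenings $(uv|yz)$ and $(uz|vy)$ are combinations of orthogonal matrices and have norm at most $\sum|\mu_K|$.

For every matrix $M$,
\[
 \frac nm\sum_j\tr(A_jM)A_j=\sum_K\lambda_KKMK^T,
\]
as one checks for $M\in\cl G$ by orthogonality of characters. Hence
\[
 \omega(u,v;y,z)=\Theta^\lambda(u,v;y,z)=\Theta^\lambda(u,v;z,y).
\]
The flattenings $(uy|vz)$ and $(uz|vy)$ of $\omega$ therefore have norm $n$, and those isolating one slot have norm $n\eps$. By the definition of $\omega$, the flattening $(uv|yz)$ has norm $n^2/m=n\eps^2$.

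For the flattening $(uy|vz)$ of $\omega_0$, subtracting the first sum in \eqref{eq:split} leaves coefficients of size less than $\eps$, and the second sum is bounded by \eqref{eq:l1}. This gives $2n\eps$. The case $(uz|vy)$ is symmetric. In every other flattening, each of the three terms has norm at most $n\eps$.
\end{proof}

Let $V$ be the matrix with columns $|\lambda_K|^{1/2}Kg$ for $K\in\cl I$. Put $\Lambda=\diag(\lambda_K)_{K\in\cl I}$ and $S=\diag(\sign\lambda_K)_{K\in\cl I}$. Then
\begin{equation}\label{eq:V}
 W=2VSV^T+W_0,\qquad V^TV=|g|^2\,|\Lambda|+G,
\end{equation}
where $W_0=\omega_0(\cdot,\cdot\,;g,g)$ and $G$ has zero diagonal.

\subsection{Contractions of invariant tensors}

Wick's formula expresses moments of these matrices through complete contractions. A \emph{network} is a connected $4$-regular multigraph, with loops allowed, that carries an invariant four-linear form at each vertex and an element of $\pm\cl G$ on each edge. Its \emph{value} is the complete contraction. We also allow a closed edge without vertices, whose value is the trace of its matrix.

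\begin{lem}\label{lem:net}
The value of a network is zero unless the product of its edge matrices is $\pm I$. If all flattenings at the vertex $v$ have norm at most $b_v$, then the absolute value is at most $n\prod_vb_v$.
\end{lem}
\begin{proof}
Applying $K$ in all slots preserves the value and conjugates each edge matrix by $K$. If the value is nonzero, the product of the edge matrices therefore commutes with all of $\cl G$. This proves the first claim.

For the second claim we use induction on the number of vertices. The case without vertices is clear. A single vertex has two loops, and the value is a flattening evaluated on two vectors of length $\sqrt n$.

Now suppose there are at least two vertices. Every edge cut has even size. If some cut has two edges, then both sides are connected. Each side contracts to a matrix that is preserved up to sign by conjugation with every element of $\cl G$. These matrices thus have the form $c_1K_1$ and $c_2K_2$ with $K_i\in\cl G$. Closing side $i$ with an edge carrying $K_i^T$ gives a smaller network of value $\pm nc_i$. By induction, $|c_i|$ is at most the product of the $b_v$ on that side. The original value has modulus at most $n|c_1c_2|$, as required.

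If no cut has two edges, then there is no loop and no cut vertex. Such a graph has an ordering in which every vertex except the first and the last has both an earlier and a later neighbor \cite{LEC}. Contract in this order. The edge matrices are isometries, and each intermediate vertex acts as a flattening tensored with an identity. The first and last vertices contribute their Frobenius norms, each at most $\sqrt n\,b_v$.
\end{proof}

\subsection{Moments of discontinuous functions of the margins}

We write $\He_\alpha$ for the monic Hermite polynomials and $Z$ for a standard Gaussian vector of the appropriate dimension. In this subsection, $C_1$ is any fixed constant, other constants may depend on it, and $2\le q\le(\log n)^3$. We call a polynomial on $\R^n$ \emph{moderate} if its degree is at most $q$ and its coefficients have absolute sum at most $n^{C_1q}$.

\begin{lem}\label{lem:edge}
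Let $a=(a_{j_1},\dots,a_{j_r})$ with distinct indices and $r\le q$. Let $\Phi$ be moderate, and let $F$ be measurable with $|F(y)|\le(C_1(1+|y|))^q$. Let $\sum_\alpha c_\alpha(it)^\alpha$ be the Taylor series at zero of
\[
 \Xi(t)=e^{\sum t_l^2/2}\,\E\big[e^{i\sum t_la_{j_l}}\Phi(g)\big].
\]
There is a constant $C_2$ such that, with $T=C_2q$ and $n$ large,
\[
 \Big|\E[F(a)\Phi(g)]-\sum_{|\alpha|<T}c_\alpha\,\E[F(Z)\He_\alpha(Z)]\Big|\le n^{-3q}.
\]
\end{lem}
\begin{proof}
Put $B=i\nu^{-1/2}\sum_lt_lA_{j_l}$. Gaussian integration gives
\begin{equation}\label{eq:char}
 \E\big[e^{i\sum t_la_{j_l}}\Phi(g)\big]=\det(I-B)^{-1/2}\,\cl W(t),\qquad
 \Xi(t)=\exp\Big(\sum_{\ell\ge3}\frac{\tr B^\ell}{2\ell}\Big)\cl W(t),
\end{equation}
where $\cl W(t)$ is Wick's sum for $\Phi$ with covariance $n^{-1}(I-B)^{-1}$. We have $|\cl W(t)|\le n^{Cq}$ for all real $t$. For complex $t$ with $\norm t_1\le\nu^{1/6}$, the same bound holds and the sum in the exponential is bounded by a constant.

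For real $t$, the squared eigenvalues of $\sum t_lA_{j_l}$ are at most $r|t|^2$ and sum to $n|t|^2$. Concavity of the logarithm gives
\[
 e^{-|t|^2/2}\le|\det(I-B)|^{-1/2}\le\Big(1+\frac{r|t|^2}\nu\Big)^{-\nu/(2r)}
 \le\Big(1+\frac{|t|^2}{4T}\Big)^{-2T},
\]
where the last step uses $\nu/(2r)\ge2T$. Let $\Xi_T$ be the part of the Taylor series of degree less than $T$. Then, for all real $t$,
\[
 e^{-|t|^2/2}\,|\Xi(t)-\Xi_T(t)|\le n^{Cq}\big(2\nu^{-1/6}\norm t_1\big)^T\Big(1+\frac{|t|^2}{4T}\Big)^{-2T}.
\]
When $2\norm t_1\le\nu^{1/6}$, this is Cauchy's estimate for the remainder. Otherwise we bound the two terms separately, using \eqref{eq:char} and Cauchy's estimate for each homogeneous part of $\Xi_T$.

By Fourier inversion, the law of $a$ weighted by $\Phi(g)$ has a signed density $f$. If $f_T$ is the Gaussian density times $\sum_{|\alpha|<T}c_\alpha\He_\alpha$, then $\norm{f-f_T}_\infty\le n^{Cq}T^{CT}\nu^{-T/6}$. The Cauchy--Schwarz inequality gives
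\[
 \int|F||f-f_T|\le\norm{f-f_T}_\infty^{1/2}\,\pi^{r/2}\Big(\int F(y)^2\prod_l(1+y_l^2)\,(|f|+|f_T|)\,dy\Big)^{1/2}.
\]
Cauchy's estimate on the unit polydisc gives $|c_\alpha|\le n^{Cq}$, so Gaussian moment bounds show that the last integral is at most $n^{Cq}T^{CT}$. The total error is at most $n^{Cq}T^{CT}\nu^{-T/12}$, with $C$ independent of $C_2$. A large $C_2$ completes the proof.
\end{proof}

A \emph{profile of width} $\sigma\in[1/m,1]$ is an odd measurable function $\Psi$, bounded by an absolute constant, which vanishes outside $[-2\sigma,2\sigma]$ if $\sigma<1$. Its \emph{nonlinear part} is
\[
 \varphi(a)=\Psi(a)-c_\Psi a,\qquad c_\Psi=\E[Z\Psi(Z)].
\]
Note that $|c_\Psi|\le C\sigma$. The matrix $R$ comes from the profile $\sign$, of width one.

Suppose $\Phi(g)$ is given by a multilinear form with $g$ in each of an even number of slots. A \emph{decorated contraction} of $\Phi$ is obtained by pairing the slots and contracting each pair against $n^{-1}$ times a possibly empty product of matrices $A_j$. Its \emph{weight} is the total number of these matrices.

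\begin{prop}\label{prop:rough}
Let $\varphi$ be the nonlinear part of a profile of width $\sigma$, and let $h\le q$. For $\mathbf j\in\{1,\dots,m\}^h$, let $\Phi_{\mathbf j}$ be moderate polynomials given by forms with a common even number of slots. Suppose that every decorated contraction of weight $w$ has modulus at most $Mn^{(w-3h)_+/2}$, where $M\ge n^{-q}$. Then
\[
 \Big|\sum_{\mathbf j}\E\big[\varphi(a_{j_1})\cdots\varphi(a_{j_h})\Phi_{\mathbf j}(g)\big]\Big|\le q^{Cq}M(\sigma m)^{h/2}.
\]
\end{prop}
\begin{proof}
Group the tuples $\mathbf j$ by the partition of the $h$ positions into blocks of equal labels. Consider a partition with $r$ blocks, of which $r_1$ are singletons, and apply Lemma~\ref{lem:edge}. The errors, summed over all tuples, are at most $m^hn^{-3q}\le M$.

Expand the exponential in \eqref{eq:char} and write $(I-B)^{-1}=\sum_kB^k$. Each term is described by a \emph{diagram}. It consists of a list of words of length at least three, called \emph{cycles}, a pairing of the slots, and a word on each pair. The letters of all these words are blocks, and $\alpha$ records how often each block occurs. There are at most $q^{Cq}$ partitions and diagrams with fewer than $T$ letters. We fix one and sum over the labels of its blocks.

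Up to an overall factor $2^T$, a cycle of length $\ell$ contributes at most $n^{1-\ell/2}$, and each letter on a pair contributes $n^{-1/2}$. These factors multiply a decorated contraction. The term vanishes unless the product of the $A_j$ along each cycle is $\pm I$. In particular, a cycle of length three must contain three different blocks.

The inequality $|\He_k(a)|\le\sqrt{k!}\,e^{a^2/4}$ \cite{Indritz} gives
\[
 |\E[\varphi(Z)^b\He_k(Z)]|\le\sqrt{k!}\,(Cb)^b\sigma\qquad(b\ge1).
\]
So the Gaussian expectations contribute at most $q^{Cq}\sigma^r$. Since $\varphi$ is odd and orthogonal to $\He_1$, the term vanishes unless every singleton occurs in the diagram an odd number of times, and at least three times.

Go through the cycles, starting with those of length three. \emph{Select} a cycle if some block has odd multiplicity in it and in no previously selected cycle, and designate one such block. The constraints from the selected cycles successively determine the labels of the designated blocks from the other labels. If $\kappa$ cycles are selected, at most $m^{r-\kappa}$ labelings contribute.

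We now count powers of $m^{-1}$, using $n^{-1/2}\le m^{-1/4}$. A cycle of length $\ell$ supplies the exponent $(\ell-2)/4$, and one more if it is selected. Dividing this equally among its letters gives the following lower bounds per letter:
\[
\begin{array}{c|cc}
 &\ell=3&\ell\ge4\\ \hline
 \text{selected}&5/12&1/4\\
 \text{not selected}&1/12&1/8
\end{array}
\]
A letter on a pair supplies $1/4$.

A singleton that occurs in a cycle of length three occurs in a selected one. Three of its occurrences then supply at least $5/12+2/12>1/2$. Any other singleton occurs on a pair or has odd multiplicity in a cycle, and hence in a selected cycle. Three of its occurrences then supply at least $1/4+2/8=1/2$. Altogether we gain $m^{-r_1/2}$. At least $(w-3h)_+$ letters on pairs remain unused, and their factors cancel $n^{(w-3h)_+/2}$.

The diagram therefore contributes at most
\[
 q^{Cq}M\sigma^rm^{r-r_1/2}=q^{Cq}M(\sigma m)^{r-r_1}(\sigma\sqrt m)^{r_1}.
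\]
The claim follows from $r-r_1\le(h-r_1)/2$ and $1/m\le\sigma\le1$.
\end{proof}

\begin{cor}\label{cor:rough}
With $\varphi$ and $\sigma$ as above,
\[
 \Big\|\sum_j\varphi(a_j)A_j\Big\|\prec\sqrt{\sigma m},\qquad \#\{j:|a_j|\le2\sigma\}\prec\sigma m.
\]
In particular, $\norm R\prec\eps$.
\end{cor}
\begin{proof}
For the first bound, take $h$ even and of order $\log n$, with $\Phi_{\mathbf j}=\tr(A_{j_1}\cdots A_{j_h})$ and $M=n$. For the second, expand the $h$-th moment of the count in the same way, with $\Phi=1$ and an indicator in place of $\varphi$. Without using any cancellation, a diagram with $r\le h$ blocks contributes at most $h^{Ch}(\sigma m)^r$.
\end{proof}

\subsection{Bounds for the terms of the perturbation series}

\begin{definition}
A \emph{chain} is a random vector of the form
\[
 v=\sum_{K_1,\dots,K_\ell\in\cl I}c(K_1,\dots,K_\ell)\,B_0K_1g\prod_{i=1}^\ell\ip{K_ig}{B_iK_{i+1}g},\qquad K_{\ell+1}=I,
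\]
where $\ell\ge0$, the coefficients are deterministic with $|c|\le\prod_{i\le\ell}|\lambda_{K_i}|$, and each $B_i$ is a possibly empty product of copies of $W_0$ and $R$. The $i$-th bracket is \emph{off-diagonal} if $B_i$ is empty and $c$ vanishes whenever $K_i=K_{i+1}$.
\end{definition}

\begin{prop}\label{prop:chain}
Let $v$ be a chain with $k_W$ copies of $W_0$, $k_R$ copies of $R$ and $k_G$ off-diagonal brackets. Suppose its size $b=1+\ell+k_W+k_R$ is at most $5\log n$. For fixed $\alpha$, large $n$ and integers $\log n\le p\le\alpha\log n$,
\[
 \big(\E\norm v_*^{2p}\big)^{1/(2p)}\le(\log n)^{Cb}\,\eps^{\,k_W+k_R+(k_G-3k_R)_+/2}.
\]
In particular, $\norm g_*\prec1$.
\end{prop}
\begin{proof}
The matrix $\omega(\cdot,v;\cdot,v)$ is positive semidefinite with norm $\norm v_*^2$, so it suffices to bound $\E\tr[\omega(\cdot,v;\cdot,v)^p]$. Expand the $h=2pk_R$ copies of $R$ by \eqref{eq:WR}. Apart from the factor $(\sqrt{\pi n}/m)^h$, we obtain a sum as in Proposition~\ref{prop:rough}, with $q=O(pb)$.

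Fix the labels $\mathbf j$ and a decorated contraction of weight $w$. There are $\ell'=2p\ell$ brackets and equally many summation indices in $\cl I$. The number of pairs is $p+2pk_W+\ell'$. For fixed indices, the contraction is a product of networks whose vertices are $p$ copies of $\omega$ and $2pk_W$ copies of $\omega_0$. One network, which we call the main one, contains all copies of $\omega$. Let $u$ be the number of other networks. By Lemmas~\ref{lem:flat} and~\ref{lem:net}, the product, including the factors $n^{-1}$ from the pairs, has modulus at most
\[
 n^{1+u-\ell'}(3\eps)^{2pk_W}.
\]

Each summation index occurs exactly twice. Regard it as an edge joining the networks in which it occurs. This defines a connected graph on $u+1$ nodes. By the first part of Lemma~\ref{lem:net}, in a nonzero term the product of the indices at each node is prescribed up to sign. The indices on a spanning tree are therefore determined by the others. By \eqref{eq:l1}, the sum of the relevant coefficients in absolute value is at most $(n\eps)^{\ell'-u}$. Thus the decorated contraction is bounded by
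\begin{equation}\label{eq:contr}
 n\,(3\eps)^{2pk_W}\,\eps^{\ell'-u}.
\end{equation}

Every network other than the main one contains a bracket. An off-diagonal bracket can be alone in such a network only if its two copies of $g$ are paired with each other. If that pair is undecorated, the value is $\tr(K_i^TK_{i+1})=0$. So in a nonzero term at most $w$ off-diagonal brackets are alone. The others lie in the main network or in networks with at least two brackets, and hence
\[
 \ell'-u\ge\tfrac12(2pk_G-w)_+\ge p(k_G-3k_R)_+-\tfrac12(w-3h)_+ .
\]
Since $\eps^{-1}\le n$, Proposition~\ref{prop:rough} applies with $\sigma=1$ and $M=n(3\eps)^{2pk_W}\eps^{p(k_G-3k_R)_+}$. Each copy of $R$ contributes $\sqrt{\pi n}\,m^{-1}\sqrt m=\sqrt\pi\,\eps$. Taking the $2p$-th root proves the claim.
\end{proof}

A single off-diagonal bracket gains only $\sqrt\eps$ in this bound. The next lemma improves that case and gives the operator norm estimates that we need. For deterministic $|\mu_K|\le|\lambda_K|$, define the symmetric matrix
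\[
 Y_\mu=\sum_{K\in\cl I\setminus\{I\}}\mu_K\ip g{Kg}K .
\]

\begin{lem}\label{lem:norms}
We have $\norm G\prec\sqrt\eps$ and
\[
 \norm{W_0}+\norm{\omega_0(\cdot,g;\cdot,g)}+\norm{Y_\mu}+\norm{Y_\mu g}_*+|Wg-2g|\prec\eps.
\]
\end{lem}
\begin{proof}
We apply Wick's formula to trace moments of order $2p$. There are at most $p^{Cp}$ pairings, all undecorated.

If $M$ is $W_0$ or $\omega_0(\cdot,g;\cdot,g)$, then each pairing in $\E\tr(M^TM)^p$ gives one network and contributes at most $n(3\eps)^{2p}$.

In $\E\tr G^{2p}$, no bracket can be paired with itself, so there are $u\le p$ closed edges. The spanning tree argument bounds the contribution by $n^{u-2p}(n\eps)^{2p-u+1}\le n\eps^p$.

In $\E\tr Y_\mu^{2p}$ and $\E\tr[\omega(\cdot,Y_\mu g;\cdot,Y_\mu g)^p]$, each index joins its bracket to the main network. A bracket within the main network contributes at most $n^{-1}\sum_{\cl I}|\lambda_K|\le\eps$. Any other network consists of $l\ge2$ brackets and, by Cauchy--Schwarz, contributes at most
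\[
 n^{1-l}\sum_{\substack{K_1,\dots,K_l\in\cl I\\K_1\cdots K_l=\pm I}}\prod_i|\lambda_{K_i}|
 \le n^{1-l}\Big(\sum_K\lambda_K^2\Big)(n\eps)^{l-2}=\eps^l.
\]
So each pairing contributes at most $n\eps^{2p}$.

Finally, $Wg=2|g|^2g+2Y_\lambda g+W_0g$, and the last bound follows from \eqref{eq:basic}.
\end{proof}

\subsection{Concentration of the principal eigenvector}

Let $V'$ consist of the columns of $V$ with nonscalar $K$. By \eqref{eq:V}, Lemma~\ref{lem:norms} and \eqref{eq:standing}, with high probability
\begin{equation}\label{eq:Vgap}
 \norm{V'}^2\le|g|^2(1-\gamma)+\norm G\le1-\tfrac34\gamma.
\end{equation}

\begin{thm}\label{thm:pep}
There is an absolute constant $C_*$ such that, under \eqref{eq:standing}, the following holds with high probability. The largest eigenvalue of $H$ is simple over $\F$. If the phase of $z_0$ is chosen so that its inner product with $g$ in $\F^d$ is positive, then $x_*=g/\ip{z_0}g$ satisfies
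\[
 \norm{x_*-z_0}_*\le\rho=L^{C_*}\eps .
\]
In particular, $x_*\in\cl K$ and $\|\hat X_0-X\|\le\rho$.
\end{thm}
\begin{proof}
We work on the event where \eqref{eq:Vgap} and the bounds on $|g|$, $\norm g_*$, $R$, $W_0$, $G$ and $Wg-2g$ hold. By \eqref{eq:V}, we have $\ip y{Hy}\le(2-\gamma)|y|^2$ for $y\perp\F g$. Also, $|Hg-2g|\le L^C\eps$. The largest eigenvalue $\mu$ of $H$ is therefore simple over $\F$, satisfies $|\mu-2|\le L^C\eps$, and has an eigenvector $z$ whose inner product with $g$ in $\F^d$ equals one.

Put $b=V^Tz$ and
\[
 E=\tfrac12\big(W_0+R+(2-\mu)I\big),\qquad G'=GS+(|g|^2-1)\Lambda .
\]
The eigenvalue equation is $z=VSb+Ez$. Multiplying by $V^T$ gives $b=\Lambda b+G'b+V^TEz$. Let $D$ be diagonal, with entries $(1-\lambda_K)^{-1}$ for nonscalar $K$ and zero for scalar $K$. Then $\norm D\le\gamma^{-1}$. On the scalar coordinates, $b$ agrees with the basis vector $e_I$. Hence
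\begin{align*}
 z&=g+VSDG'b+(I+VSDV^T)Ez,\\
 b&=e_I+DG'b+DV^TEz .
\end{align*}
Write this system as $(z,b)=(g,e_I)+\cl T(z,b)$. We have $\norm{\cl T}\le L^C\sqrt\eps\le e^{-2}$. Truncating the Neumann series after $\lceil\log n\rceil$ steps leaves an error $O(n^{-2})$ in the Euclidean norm, and thus at most $\eps$ in $\norm\cdot_*$.

The first component of $\cl T^k(g,e_I)$ is a sum of at most $C^k$ products. Each has exactly $k$ factors from the list
\[
 W_0,\quad R,\quad G,\quad 2-\mu,\quad |g|^2-1,
\]
and at most $k$ factors $D$. Let $k_0$ count the two kinds of scalar factors, each of which is at most $L^C\eps$ in modulus. After these and $\gamma^{-k}$ are taken out, the product is a chain of size at most $2k+1$ in which every $G$ gives an off-diagonal bracket. Indeed, each internal index receives a weight $|\lambda_K|^{1/2}$ from the nearest factor $V$, $V^T$ or $G$ on each side.

With $k_W,k_R,k_G$ counting the other factors, Proposition~\ref{prop:chain} supplies a total power of $\eps$ of at least
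\[
 k_0+k_W+k_R+\tfrac12(k_G-3k_R)_+ .
\]
This is at least $k/4$. It is also at least one, except when $k=k_G=1$. In that case the product is $VSDGe_I$, which is $\gamma^{-1}$ times a vector of the form $Y_{\mu'}g$, and Lemma~\ref{lem:norms} supplies the power one. We sum the moment bounds and apply Markov's inequality. With high probability,
\[
 \norm{z-g}_*\le\eps+\sum_{k\ge1}L^{Ck}\eps^{\max(1,k/4)}\le L^{C'}\eps ,
\]
where the last step uses \eqref{eq:standing}.

It follows that $\big||z|-1\big|\le L^C\eps$. Since $z_0=z/|z|$, $x_*=|z|g$ and $\norm g_*\le L^C$, the bound on $\norm{x_*-z_0}_*$ follows. By construction $x_*-z_0\perp\F z_0$, and $\|\hat X_0-X\|$ is the distance from $z_0$ to $\F g$.
\end{proof}

\section{From the principal eigenspace to optimal recovery}\label{sec:opt}

We now show that a small displacement of the input contradicts many answers. The argument uses the questions whose margin is at most a number $t$ slightly larger than $\eps^2=n/m$. It has the following steps:
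\begin{enumerate}
\item[(1)] The vectors $A_jg$ satisfy a lower frame bound on $(\F g)^\perp$, and no small subset of them carries much of this bound.
\item[(2)] The nearly tied questions keep their proportional share of the lower frame bound, although they are selected by $g$ itself.
\item[(3)] The inconsistency of a vector in $\cl K$ controls its distance from the input, so (LCP) contracts the error.
\end{enumerate}

\subsection{Frame bounds for the vectors $A_jg$}

We use a theorem of Krahmer, Mendelson and Rauhut \cite[Section 3]{KMR}, combined with Dudley's bound. If $\cl M$ is a bounded set of matrices with covering numbers $\cl N(u)$ in operator norm, and $Z$ is a standard Gaussian vector, then
\begin{equation}\label{eq:KMR}
 \Big\|\sup_{M\in\cl M}|MZ|\Big\|_{L^p}\le C\Big(\sup_{\cl M}\norm M_F+\sqrt p\,\sup_{\cl M}\norm M+\int_0^\infty\sqrt{\log\cl N(u)}\,du\Big).
\end{equation}
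The next lemma follows their argument for Gabor systems.

\begin{lem}\label{lem:rip}
There is a random variable $\xi\prec1$ such that, for every $B\subset\{1,\dots,m\}$, the matrix with columns $A_jg$, $j\in B$, has squared norm at most $\xi(1+|B|/n)$.
\end{lem}
\begin{proof}
Let $\cl M$ consist of the matrices $n^{-1/2}\sum_jc_jA_j$ with $|c|\le1$ and at most $n$ nonzero coefficients. They have Frobenius norm at most one and lie in the convex hull of the $\pm A_j$.

By the matrix Bernstein inequality \cite{Tropp15}, every point of this hull is within $u\le1$ of an average of $O(u^{-2}\log n)$ of the $\pm A_j$. This is Maurey's sampling argument, and it gives $\log\cl N(u)\le Cu^{-2}\log^2n$. For $u<1/m$ we use the volume bound $\log\cl N(u)\le m\log(C/u)$. The integral in \eqref{eq:KMR} is thus $O(\log^2n)$. This proves the claim for $|B|\le n$. Larger sets are split into pieces of size at most $n$.
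\end{proof}

Put
\[
 v_j=A_jg-\ip g{A_jg}g .
\]
If $y\perp g$, then $\ip y{v_j}=\ip y{A_jg}$. By \eqref{eq:basic}, the conclusion of Lemma~\ref{lem:rip} holds for the columns $v_j$ as well.

\begin{lem}\label{lem:frame}
With high probability,
\begin{equation}\label{eq:frame}
 \frac nm\sum_j\ip y{A_jg}^2\ge\frac\gamma2|y|^2\qquad\text{for all }y\perp\F g.
\end{equation}
Moreover, for every profile $\Psi$ of width $\sigma$,
\begin{equation}\label{eq:balance}
 \Big|\sum_j\Psi(a_j)v_j\Big|\prec\sqrt{\sigma m}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:split}, the left side of \eqref{eq:frame} equals
\[
 \omega_0(y,g;y,g)+|g|^2|y|^2+\ip y{Y_\lambda y}+\sum_{K\in\cl I}\lambda_K\ip y{Kg}\ip g{Ky}.
\]
For $y\perp\F g$, the last sum is at least $-|V'^Ty|^2$. Now apply \eqref{eq:Vgap} and Lemma~\ref{lem:norms}.

The vector in \eqref{eq:balance} is $Mg-\ip g{Mg}g$, where
\[
 M=\sum_j\Psi(a_j)A_j=c_\Psi\sqrt\nu\,\frac mn\,W+\sum_j\varphi(a_j)A_j .
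\]
Since $|Wg-\ip g{Wg}g|\prec\eps$, the first term contributes $\prec\sigma mn^{-1/2}\eps=\sigma\sqrt m$. The second is bounded by Corollary~\ref{cor:rough}.
\end{proof}

\subsection{A frame bound for the nearly tied questions}

We compare the nearly tied questions with the whole list one scale at a time.

\begin{lem}\label{lem:scale}
Let $\eps^2\le\sigma\le1$, and let $\Psi$ be a smooth profile of width $\sigma$ with $|\Psi'|\le C\sigma^{-1}$ and $|\Psi''|\le C\sigma^{-2}$. Put $\psi(a)=\Psi'(a)-a\Psi(a)$. Then
\[
 F(g)=\sum_j\psi(a_j)v_jv_j^T\qquad\text{satisfies}\qquad \norm{F(g)}\prec\frac mn\Big(\frac\eps{\sqrt\sigma}\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $g'$ be an independent copy of $g$, and put $g_\theta=g\cos\theta+g'\sin\theta$ for $0<\theta\le1$. Define
\[
 u_j=\sqrt\nu\,\ip{A_jg}{g'},\qquad f_j=\Psi(a_j)v_jv_j^T,\qquad \partial_j=\frac1{2\sqrt\nu}\ip{A_jg}{\nabla_g}.
\]
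For a smooth compactly supported function $\eta$, integrate by parts first in $g'$ and then in $g$, using $\tr A_j=0$. This gives
\[
 \E[u_jf_j\,\eta(g_\theta)]=\tan\theta\;\E[f_j\,\partial_j(\eta(g_\theta))]=\tan\theta\;\E[(a_jf_j-\partial_jf_j)\,\eta(g_\theta)].
\]
Set $\tilde F=\sum_j(\partial_jf_j-a_jf_j)$ and $U=\sum_ju_jf_j$. We have shown that $\E[\tilde F\mid g_\theta]=-\cot\theta\,\E[U\mid g_\theta]$. Therefore
\[
 F(g_\theta)=\E\big[(F(g_\theta)-F(g))+(F(g)-\tilde F)-\cot\theta\;U\bigm|g_\theta\big].
\]
Let $\dot F$ be the derivative of $F$ at $g$ in the direction $g'$. The pair $(g_\theta,dg_\theta/d\theta)$ has the law of $(g,g')$, so $\norm{F(g_\theta)-F(g)}_{L^p}\le\theta\|\dot F\|_{L^p}$. By Jensen's inequality,
\begin{equation}\label{eq:interp}
 \norm F_{L^p}\le\theta\|\dot F\|_{L^p}+\|F-\tilde F\|_{L^p}+\theta^{-1}\norm U_{L^p},
\end{equation}
where matrices are measured in operator norm.

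All sums are supported on a set $B$ with $|B|\prec\sigma m$, by Corollary~\ref{cor:rough}. The derivative of $v_j$ in the direction $g'$ is
\[
 \dot v_j=A_jg'-2\ip{g'}{A_jg}g-\ip g{A_jg}g'.
\]
By Lemma~\ref{lem:rip} for $g$ and $g'$, and by \eqref{eq:basic}, the matrices with columns $A_jg$, $v_j$ or $\dot v_j$, for $j\in B$, all have norm $\prec\sqrt{\sigma m/n}$. Since $\dot a_j=2u_j$ and $\max_j(|a_j|+|u_j|)\prec1$, we obtain
\[
 \|\dot F\|\prec\sigma^{-2}\,\frac{\sigma m}n=\frac m{\sigma n}.
\]

Next, $\partial_ja_j=|g|^2$ and $2\sqrt\nu\,\partial_jv_j=(1-2|g|^2)g-\ip g{A_jg}A_jg$. Thus
\[
 \tilde F-F=(|g|^2-1)\sum_j\Psi'(a_j)v_jv_j^T+\sum_j\Psi(a_j)\big((\partial_jv_j)v_j^T+v_j(\partial_jv_j)^T\big).
\]
Using \eqref{eq:balance} for the multiples of $g$, we get
\[
 \|\tilde F-F\|\prec n^{-1/2}\frac mn+\sqrt{\frac{\sigma m}n}\le2\eps\,\frac mn .
\]

Conditionally on $g$, the matrix $U$ is a symmetric Gaussian series. For a unit vector $y$, put $c_j=\Psi(a_j)\ip{v_j}y$. Then
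\[
 \E\big[|Uy|^2\bigm|g\big]=\tfrac12\Big\|\sum_jc_j(A_jg)v_j^T\Big\|_F^2 .
\]
Replacing $v_j$ by $A_jg$ changes the Frobenius norm by at most
\[
 |g|\,\Big|\sum_jc_j\ip g{A_jg}A_jg\Big|\le\xi|c|,
\]
where $\xi\prec n^{-1/2}\sqrt{m/n}\le1$ does not depend on $y$. Expand $gg^T=n^{-1}\sum_K\ip g{Kg}K$ and use \eqref{eq:planch}. This gives
\begin{align*}
 \Big\|\sum_jc_jA_jgg^TA_j\Big\|_F^2
 &=\frac1n\sum_K\ip g{Kg}^2\Big(\sum_jc_j\chi_j(K)\Big)^2\\
 &\le\frac{|g|^4}n\Big(\sum_jc_j\Big)^2+n|c|^2\max_{K\ne I}\ip g{Kg}^2 .
\end{align*}
We have $\sup_y|c|^2\prec\sigma m/n$, and \eqref{eq:balance} gives $\sup_y(\sum_jc_j)^2\prec\sigma m$. Hence $\norm{\E[U^2\mid g]}\prec\sigma m/n$. For $p\ge\log n$, the $L^p$ norm of a symmetric Gaussian series $U$ is at most $C\sqrt p\,\norm{\E U^2}^{1/2}$ \cite[Chapter 4]{Tropp15}. Applying this conditionally gives $\norm U\prec\sqrt{\sigma m/n}$.

Inserting the three estimates into \eqref{eq:interp} yields
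\[
 \norm F\prec\frac mn\Big(\frac\theta\sigma+\eps+\frac{\eps\sqrt\sigma}\theta\Big).
\]
The choice $\theta=\sigma^{3/4}\eps^{1/2}$ proves the lemma.
\end{proof}

\begin{prop}\label{prop:ties}
There are absolute constants $C_3,C_4$ with the following property. Let $t$ be a power of two with $L^{C_3}\eps^2\le t\le1/4$, and let $B_t=\{j:|a_j|\le t\}$. With high probability, $|B_t|\le L^{C_4}tm$ and
\begin{equation}\label{eq:ties}
 \Big(\frac nm\sum_{j\in B_t}\big(s_j\ip y{A_jg}\big)_-^2\Big)^{1/2}\ge L^{-C_4}\sqrt t\,|y|\qquad\text{for all }y\perp\F g.
\end{equation}
\end{prop}
\begin{proof}
The bound on $|B_t|$ follows from Corollary~\ref{cor:rough}. Choose a smooth even function $\beta\ge0$, supported in $[-t,t]$, with $\E\beta(Z)=1$, $\beta\le C/t$ and $|\beta'|\le C/t^2$. The function
\[
 \Psi(a)=e^{a^2/2}\int_0^a(\beta(u)-1)e^{-u^2/2}\,du
\]
is odd and bounded, and it solves $\Psi'-a\Psi=\beta-1$. On $[-t,t]$, its first two derivatives are $O(t^{-1})$ and $O(t^{-2})$. For $a\ge t$ it equals $e^{a^2/2}\int_a^\infty e^{-u^2/2}du$, whose first two derivatives are bounded. An even dyadic partition of unity therefore splits $\Psi$ into profiles of widths $t,2t,\dots,1$, each satisfying the hypotheses of Lemma~\ref{lem:scale}. Summing over the $O(\log n)$ scales gives
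\[
 \Big\|\sum_j(\beta(a_j)-1)v_jv_j^T\Big\|\prec\frac mn\Big(\frac\eps{\sqrt t}\Big)^{1/2}.
\]
If $C_3$ is large, the left side is at most $\gamma m/(4n)$ with high probability.

Let $y\perp\F g$ be any unit vector and put $w_j=\sqrt n\,\ip y{A_jg}$. The last bound and \eqref{eq:frame} give
\begin{equation}\label{eq:l2}
 \sum_{j\in B_t}w_j^2\ge c\gamma tm .
\end{equation}
By Lemma~\ref{lem:rip}, with high probability any $k\ge n$ of the $w_j^2$ have sum at most $L^Ck$, simultaneously for all $y$. Take $k=\lfloor c\gamma tm/(2L^C)\rfloor$, which is at least $n$ when $C_3$ is large. The $k$ largest terms in \eqref{eq:l2} sum to at most $c\gamma tm/2$, and each remaining term is at most $L^C$. It follows that
\[
 \sum_{j\in B_t}|w_j|\ge L^{-C'}tm .
\]

On the other hand, \eqref{eq:balance} for the sign function restricted to $[-t,t]$ gives, with high probability,
\[
 \Big|\sum_{j\in B_t}s_jw_j\Big|\le L^C\sqrt{ntm}=L^C\frac\eps{\sqrt t}\,tm .
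\]
For large $C_3$, this is at most half the preceding lower bound. Hence $\sum_{B_t}(s_jw_j)_-\ge\frac14L^{-C'}tm$. The Cauchy--Schwarz inequality and the bound on $|B_t|$ now give \eqref{eq:ties}.
\end{proof}

\subsection{Guarantees for optimal recovery}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d=2^N\ge2$, and let $A_1,\dots,A_m$ be any distinct nonidentity Pauli strings on $\F^d$ with gap $\gamma>0$. For all unit vectors $x$ outside a set of uniform measure at most $d^{-10}$, the estimate $\hat X$ computed in Section~\ref{sub:alg} from the signs of $\ip x{A_jx}$ satisfies
\[
 \|\hat X-X\|\le\Big(\frac{C\log d}\gamma\Big)^C\frac dm .
\]
\end{thm}
\begin{proof}
We may assume \eqref{eq:standing} and that $n$ is large, since otherwise the right side exceeds one. Let $t$ be the smallest power of two such that $t\ge L^{C_3}\eps^2$ and
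\[
 \kappa:=\tfrac12L^{-C_4}\sqrt t\ge12\rho .
\]
Then $t\le L^C\eps^2$, and we choose $C_0$ large enough that $t\le1/4$. We work on the events of Theorem~\ref{thm:pep} and Proposition~\ref{prop:ties}, with $|g|$ close to one. Their intersection has probability at least $1-d^{-10}$.

Measure the inconsistency of a vector $z$ by
\[
 \cl E(z)=\Big(\frac nm\sum_j\big(s_j\ip z{A_jz}\big)_-^2\Big)^{1/2}.
\]
We have $x_*\in\cl K$, $\cl E(x_*)=0$, and $x_*=\tau g$ with $1/2\le\tau\le2$. Let $z\in\cl K$ and $y=z-x_*$, so that $\norm y_*\le2\rho$ and $y\perp\F z_0$. Since $\|\hat X_0-X\|\le\rho$, the component $y'$ of $y$ orthogonal to $\F g$ has $|y'|\ge|y|/2$. Moreover,
\[
 \ip z{A_jz}=\tau'\ip g{A_jg}+2\tau\ip{y'}{A_jg}+\ip y{A_jy},
\]
where $|\tau'|\le C$. On $B_t$, the first term is $O(t/\sqrt n)$. For the last term, the definition of $\norm\cdot_*$ gives
\begin{equation}\label{eq:quad}
 \Big(\frac nm\sum_j\ip y{A_jy}^2\Big)^{1/2}\le\norm y_*|y| .
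\end{equation}
Restricting the sum in $\cl E$ to $B_t$ and using \eqref{eq:ties}, we obtain
\begin{equation}\label{eq:growth}
 \cl E(z)\ge(\kappa-2\rho)|z-x_*|-L^Ct^{3/2}\qquad(z\in\cl K).
\end{equation}

Let $\cl E_k(z)^2$ be $n/m$ times the objective of (LCP). Since
\[
 2\ip{z_k}{A_jz}-\ip{z_k}{A_jz_k}=\ip z{A_jz}-\ip{z-z_k}{A_j(z-z_k)},
\]
inequality \eqref{eq:quad} gives $|\cl E_k(z)-\cl E(z)|\le2\rho|z-z_k|$ on $\cl K$. Put $\delta_k=|z_k-x_*|$. By minimality, $\cl E_k(z_{k+1})\le\cl E_k(x_*)\le2\rho\delta_k$, and so
\[
 \cl E(z_{k+1})\le4\rho\delta_k+2\rho\delta_{k+1}.
\]
Together with \eqref{eq:growth} and $\kappa\ge12\rho$, this yields
\[
 \delta_{k+1}\le\tfrac12\delta_k+L^Ct .
\]
We start from $\delta_0\le\rho\le1$. After $k=\log_2n$ steps, $\delta_k\le n^{-1}+2L^Ct\le L^{C'}n/m$. Finally, $|z_k|\ge1$ implies $\|\hat X-X\|\le\delta_k$.
\end{proof}

An additive error $n^{-2}$ in minimizing $\cl E_k$ is absorbed by the term $t^{3/2}$, so the programs need only be solved to inverse polynomial accuracy.

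The order $d/m$ is optimal. This follows from the usual counting of cells, as in \cite{GVT,JLBB}, with quadrics in place of hyperplanes.

\begin{prop}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Let $4\le n\le m\le n^2$. Fix any $m$ half-dimensional subspaces of $\F^d$ and any rule that maps the answers to a rank-one projection $\hat X$. The set of inputs with $\|\hat X-X\|\le cn/m$ has measure at most $2^{-n}$.
\end{prop}
\begin{proof}
By Warren's theorem \cite{Warren}, $m\ge n$ quadratic polynomials on $\R^n$ have at most $(8em/n)^n$ patterns of nonzero signs. Ties have measure zero. For a fixed $\hat X$ and $\delta\le1$, the beta distribution of $\tr(\hat XX)$ shows that the set $\{x:\|\hat X-X\|\le\delta\}$ has measure at most $\delta^{n-2}$. For $\delta=cn/m$, the total measure is at most $(8e)^nc^{n-2}n^2$, which is at most $2^{-n}$ when $c$ is small.
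\end{proof}

We conclude with an explicit family. The \emph{support} of a Pauli string is the set of its tensor factors that differ from $I$, and its \emph{weight} is the size of the support.

\begin{cor}\label{cor:local}
Let $\F=\C$ and $2\le k\le N$. Use all Pauli strings of weight between $1$ and $k$, whose number is $m_k=\sum_{w=1}^k\binom Nw3^w$. For all pure states outside a set of measure $2^{-10N}$,
\[
 \|\hat X-X\|\le(CN)^C\,\frac{2^N}{m_k}.
\]
\end{cor}
\begin{proof}
It suffices to show that $\gamma\ge1/(4N)$. Each $K\in\cl G$ multiplies the matrices $\sigma_x,\sigma_y,\sigma_z$ of qubit $i$ by signs. Let $\zeta_i$ be the average of these three signs. Then $\lambda_K$ is the average of $\prod_{i\in\Omega}\zeta_i$, where $\Omega$ is the support of a uniformly chosen string in the list.

For unitary $K$, each $\zeta_i$ is $1$ or $-1/3$, and all equal $1$ only if $K$ is scalar. For antiunitary $K$, each $\zeta_i$ is $-1$ or $1/3$. Every qubit belongs to $\Omega$ with probability at least $1/N$. So if some $|\zeta_i|=1/3$, then $|\lambda_K|\le1-2/(3N)$.

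In the remaining nonscalar case, $\lambda_K$ is the average of $(-1)^{|\Omega|}$. The numbers of strings of two consecutive weights differ by a factor of at most $3N$. Since $k\ge2$, the total numbers of odd and even weight differ by a factor of at most $6N$. Hence $|\lambda_K|\le1-2/(6N+1)$.
\end{proof}

To express this asymptotically, let $k/N\to\alpha\in(0,3/4]$ and put
\[
 f(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)+\alpha\log_23-1 .
\]
Then $m_k/2^N=2^{(f(\alpha)+o(1))N}$, and the zero of $f$ is the Linden--Wootters value $0.189\ldots$. If $f(\alpha)>0$, Corollary~\ref{cor:local} and Proposition~\ref{prop:lower} show that the best error attainable for most states is $2^{-(f(\alpha)+o(1))N}$. If $f(\alpha)<0$, then any decoder attains a fixed error $\delta<1$ only on a set of measure at most $2^{m_k}\delta^{n-2}$, which tends to zero.

\end{document}
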